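# A Sharp Learning-Rate Threshold for Steady-State Uncertainty in Federated Granger Causality Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Granger causality learning estimates directed dependencies between clients that hold different sensors and keep their measurements private. Judging an estimated edge requires its variance after many client–server rounds. Mohanty, Mohamed and Gebraeel (2026) prove that an approximate covariance recursion has a steady state and forgets the prior, provided the recursion is a contraction. That hypothesis fails as soon as another client has a latent state of dimension two or more.

We analyze the true covariance of the unmodified algorithm. Its behavior is governed by a *peak load*, which is the size of the learning rates measured against the peak of the data's spectral density. Suppose single updates are small, in a sense made explicit. If the peak load is below
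$$\delta_*=\frac1{4W(1/e)}=0.8977\ldots,$$
where $W$ is Lambert's function, then all covariances converge geometrically to limits that do not depend on the prior. If the load at frequency zero is above $\delta_*$, then the variance of every cross-client block grows exponentially, for every prior. The two bounds meet when a simple eigenvalue $\rho$ of the system tends to one. The critical learning rate is then of order $(1-\rho)^2$, although the mean gain stays stable up to order $1-\rho$.

## 1 Introduction

In a linear state-space model, the influence of one subsystem on another is recorded in an off-diagonal block of the transition matrix. When the subsystems belong to different clients, no party can estimate such a block alone. Mohanty et al. (2025) estimate these blocks by coupled gradient steps at the clients and at a server. The estimates are random, because both the data and the initial parameters are random.

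Mohanty, Mohamed and Gebraeel (2026), called MMG below, study this randomness. They treat the local filter states as deterministic and distinct server blocks as uncorrelated. They also freeze the data-dependent gains and close the moments by Gaussian and first-order approximations. This gives an affine recursion $\mathbf s^{t+1}=\mathcal K_m(t)\mathbf s^t+\mathbf c_m(t)$ for the stacked covariances. Their main result (Theorems 6.5 and 6.6) assumes that $\|\mathcal K_m(t)\|\le q<1$ for large $t$. It concludes that a unique steady state exists and that the propagated prior covariance vanishes.

We remove the approximations and the contraction hypothesis, and we locate the learning rate at which the conclusion stops being true. The paper takes up four questions.

- **Sources:** Which part of the true covariance comes from the prior?
- **Propagation:** Which property of the data controls amplification over many rounds?
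- **Impact:** For which learning rates does a finite steady-state covariance exist?
- **Utility:** When does a variance-based edge test rest on a finite quantity?

**Main Contributions:**

**(1)** We bound the moments of the client–server propagator, with explicit constants, in terms of the spectrum of the data (Theorem 5.4).

**(2)** We prove that the true client, server and cross-covariances converge geometrically and forget the prior below the threshold $\delta_*$ (Theorem 6.2). We also show that MMG's hypothesis cannot hold for multivariate latent states (Proposition 6.1).

**(3)** We prove a converse with the same constant (Theorem 6.3). For systems with a slow real mode, this determines the critical learning rate up to a factor $1+o(1)$ (Corollary 6.4).

**(4)** We bound from both sides the number of finite moments of a steady-state edge estimate, and give its covariance in closed form for small learning rates (Section 7).

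## 2 Related Work

The algorithm is due to Mohanty et al. (2025), who analyze it as a deterministic affine recursion. MMG is, to our knowledge, the only study of its covariance.

After rescaling, the algorithm is a least-mean-squares (LMS) recursion with matrix regressors that are Gaussian and temporally dependent. For independent Gaussian regressors, exact mean-square thresholds are classical (Horowitz and Senne, 1981; Feuer and Weinstein, 1985). Short tapped delay lines also admit exact computations (Florian and Feuer, 1986). The idea that a spectral peak limits the step size appears in Butterweck's (2001) wave theory of long delay-line filters.

For general dependent, unbounded regressors, moment stability at sufficiently small step size was proved by Guo, Ljung and Wang (1997), Priouret and Veretennikov (1998), and Delyon and Juditsky (1999). These are the closest predecessors of Theorem 5.4. They do not locate the stability boundary. Durmus et al. (2021) give quantitative bounds for unbounded Markovian coefficients, under a growth condition that excludes quadratic functions of a Gaussian chain.

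Recent work gives Gaussian approximations of small-step steady states (Zhang and Xie, 2026; Li and Wu, 2026) and high-probability bounds for martingale-difference regressors (Shen, Zhang and Zhou, 2026). Li and Wu also prove pathwise forgetting under a second-moment condition. They construct a design with Gaussian marginals, not jointly Gaussian, whose stationary iterate has no positive moments. Heavy tails caused by multiplicative noise go back to Kesten (1973), and Gürbüzbalaban, Şimşekli and Zhu (2021) treat them for stochastic gradient descent with independent data. Our contribution is a nonasymptotic spectral condition for jointly Gaussian data, together with a converse that matches its constant.

Two borrowed tools drive the proofs. The upper bound uses Talagrand's (1996) transportation inequality in the dual form of Bobkov and Götze (1999). The lower bound adapts the subharmonicity method for matrix products of Herman (1983) and Sorets and Spencer (1991).

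## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. A positive sequence $u_t$ *grows exponentially* if $\liminf t^{-1}\log u_t>0$.

**State Space Model.** There are $M\ge2$ clients, and
$$h^t=Ah^{t-1}+w^t,\qquad y^t=Ch^t+v^t .$$
The noises are independent i.i.d. sequences with laws $\mathcal N(0,Q)$ and $\mathcal N(0,R)$, and $C$ is block diagonal. Client $n$ has state $h_n^t\in\mathbb R^{p_n}$, observes $y_n^t\in\mathbb R^{d_n}$, and knows $A_{nn}$ and $C_{nn}$. The blocks $A_{mn}$ with $n\ne m$ are the unknown cross-client edges.

### 3.1 Federated Learning of Granger Causality

**Client Model.** Client $n$ runs a local filter with constant gain $K_n$:
$$\hat h^t_{n,c}=(I-K_nC_{nn})A_{nn}\hat h^{t-1}_{n,c}+K_ny_n^t .$$
It also forms the augmented state $\hat h^t_{n,a}=\hat h^t_{n,c}+\theta_n^ty_n^t$.

**Server Model.** The server holds estimates $\hat A^t_{mn}$. The updates for different block rows $m$ do not interact, so we fix $m$ throughout. Put
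$$x^t=(\hat h^t_{n,c})_{n\ne m},\qquad \hat A^t=[\hat A^t_{mn}]_{n\ne m},\qquad r^{t+1}=y_m^{t+1}-C_{mm}A_{mm}\hat h^t_{m,c}.$$
With learning rates $\eta_1,\eta_2,\gamma>0$, the updates analyzed by MMG are
$$
\begin{aligned}
\theta_m^{t+1}&=\theta_m^t+2\eta_1(C_{mm}A_{mm})^\top\big(r^{t+1}-C_{mm}A_{mm}\theta_m^ty_m^t\big)y_m^{t\top}
-2\eta_2A_{mm}^\top\big(A_{mm}\theta_m^ty_m^t-\hat A^tx^t\big)y_m^{t\top},\\
\hat A^{t+1}&=\hat A^t+2\gamma\big(A_{mm}\theta_m^ty_m^t-\hat A^tx^t\big)x^{t\top}.
\end{aligned}\tag{1}
$$

## 4 Sources of Uncertainty

**Sources.** We use MMG's classification.

**(S1) *Aleatoric*.** The noises make $y_m^t$, $x^t$ and $r^{t+1}$ random. They enter (1) both additively and multiplicatively.

**(S2) *Epistemic*.** The initial pair $(\theta_m^0,\hat A^0)$ is drawn from a prior.

**Assumptions.** The following hold throughout.

**(B1) *Stability*.** The matrices $A$ and $(I-K_nC_{nn})A_{nn}$ have all eigenvalues in the open unit disc. The data and filter states are stationary and indexed by $t\in\mathbb Z$.

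**(B2) *Nondegeneracy*.** We have $Q\succ0$ and $R\succ0$. The matrix $A_{mm}$ and all the matrices $K_nC_{nn}$ are invertible.

**(B3) *Prior*.** The prior has a finite second moment and is independent of the data.

For the steady-state Kalman gain, $K_nC_{nn}$ is invertible whenever $C_{nn}$ has full column rank. The filter states are random, and the parameter blocks may be correlated in any way.

## 5 Uncertainty Propagation

### 5.1 Exact Recursion

Let $\xi^t=(y_m^t,x^t)\in\mathbb R^{d_\xi}$. Stack the parameters as
$$z^t=\big(\theta_m^t,\ \sqrt{\eta_2/\gamma}\,\hat A^t\big)\in\mathbb R^{d_z},\qquad d_z=p_md_\xi .$$
The *blocks* of $z^t$ are the coordinates belonging to $\theta_m^t$ and to each $\hat A^t_{mn}$. For $\xi=(y,x)$, define a matrix $X(\xi)$, linear in $\xi$, by
$$X(\xi)(\theta,\Theta)=G_y\theta y+G_x\Theta x,\qquad
G_y=\begin{pmatrix}\sqrt{2\eta_1}\,C_{mm}A_{mm}\\ \sqrt{2\eta_2}\,A_{mm}\end{pmatrix},\qquad
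G_x=\begin{pmatrix}0\\-\sqrt{2\gamma}\,I\end{pmatrix}.$$
Set $X_t=X(\xi^t)$ and $b_t=(\sqrt{2\eta_1}\,r^{t+1},0)$. The propagator is
$$\Phi_{s,t}=(I-X_{t-1}^\top X_{t-1})\cdots(I-X_s^\top X_s),\qquad \Phi_{t,t}=I .$$
Let $\Sigma^t=\operatorname{Cov}(z^t)$, and let $S(\omega)=\sum_ke^{-ik\omega}\,\mathbb E[\xi^k\xi^{0\top}]$ be the spectral density of $\xi$.

**Proposition 5.1 (Exact Propagation).** *The updates (1) are equivalent to*
$$z^{t+1}=(I-X_t^\top X_t)z^t+X_t^\top b_t.\tag{2}$$
*The covariance splits as*
$$\Sigma^t=\mathcal E^t+\operatorname{Cov}\big(\mathbb E[z^t\mid\text{data}]\big),\qquad \mathcal E^t:=\mathbb E\big[\Phi_{0,t}\Sigma^0\Phi_{0,t}^\top\big].$$
*Moreover, $S$ is continuous and positive definite, and $\mathcal H:=\mathbb E[X_0^\top X_0]\succ0$.*

Thus $\mathcal E^t$ is exactly the propagated contribution of the prior covariance.

### 5.2 Loads

Table 1 lists the quantities that enter the results. In it, $u,v,u_t,v_t$ range over unit vectors, and $(c_t)$ ranges over finitely supported sequences with $\sum c_t^2\le1$.

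**Table 1: Summary of Notation**

| Symbol | Meaning | Definition |
|---|---|---|
| $\delta$ | Peak load | $\sup\operatorname{Var}\big(\sum_tc_t\,u_t^\top X_tv_t\big)$ |
| $\delta_0$ | Load at frequency zero | $\max_{f\ne0}\ \lVert X(f)\rVert^2/\big(f^\top S(0)^{-1}f\big)$ |
| $\nu$ | Mean load of one round | $\mathbb E\lVert X_0\rVert^2$ |
| $\sigma^2$ | Directional load of one round | $\max\operatorname{Var}(u^\top X_0v)$ |
| $\lambda$ | Smallest curvature | $\lambda_{\min}(\mathcal H)$ |
| $\tau$ | Correlation time | least $\tau$ with $S(\omega)\preceq\tau\operatorname{Cov}(\xi^0)$ for all $\omega$ |
| $N$ | Window length | $\lceil500\,d_\xi\tau\rceil$ |
| $\kappa$ | Condition number | $N\nu/\lambda$ |

Multiplying all three learning rates by $\alpha$ multiplies the first five quantities by $\alpha$ and leaves the last three unchanged. Note that $\lambda\le\nu$, $\tau\ge1$ and $\kappa\ge N\ge500$.

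Up to a factor of two, the loads can be read off from the spectral densities $S_{y_m}$ and $S_x$. The first describes data held by client $m$, and the second describes data held by the server.

**Lemma 5.2 (Loads and Spectra).** *Let $\eta=\|G_y\|^2/2$ and*
$$\delta'=\eta\max_\omega\|S_{y_m}(\omega)\|+\gamma\max_\omega\|S_x(\omega)\|,\qquad \nu'=\eta\,\mathbb E|y_m^0|^2+\gamma\,\mathbb E|x^0|^2 .$$
*Then $\delta'\le\delta\le2\delta'$, $\ \nu'\le\nu\le2\nu'$ and $\sigma^2\le\min(\nu,\delta)$. Also*
$$\delta_0=\max_{u,v}\lim_{T\to\infty}\frac1T\operatorname{Var}\Big(\sum_{t=1}^Tu^\top X_tv\Big)\le\delta .$$

### 5.3 Within a Window

Let $W=0.27846\ldots$ solve $We^W=1/e$, and put $a_*=\sqrt{1+1/W}$ and $\delta_*=1/(4W)$. The line $Wu$ is tangent to the concave function $\log(u-1)$ at $u=a_*^2$. Hence
$$\log\max(1,s^2-1)\le Ws^2\quad\text{for all }s\ge0,\qquad\text{with equality at }s=a_*.\tag{3}$$

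Fix $\epsilon\in(0,1)$ and define
$$\psi(r)=\frac{r^2}{\epsilon}\,\mathbf 1\{r>\epsilon/5\},\qquad \vartheta=\frac{N\lambda}{800(1+N\nu)^2}.$$
Call a window of $N$ consecutive rounds *regular* if, over that window,
$$\max_t\|X_t\|\le\tfrac12,\qquad\sum_t\|X_t\|^2\le8N\nu,\qquad\sum_tX_t^\top X_t\succeq\tfrac12N\lambda I .$$
The next lemma is deterministic. It bounds the amplification that any perturbation of the data can produce.

**Lemma 5.3 (Amplification under Perturbation).** *Let $Y_t=X_t+U_t$ with arbitrary matrices $U_t$. Over any window of length $N$,*
$$\log\Big\|\prod_t(I-Y_t^\top Y_t)\Big\|\le\sum_t\psi(\|X_t\|)-\frac{W\epsilon\vartheta}2\,\mathbf 1\{\text{the window is regular}\}+W(1+\epsilon)\sum_t\|U_t\|^2 .$$
*Without the indicator term, the bound holds for windows of any length.*

### 5.4 Across Windows

We say that single updates are small if
$$\nu+\sigma^2\log(\kappa/\epsilon)\le\epsilon^2/1600.\tag{L}$$
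The correlation time, the conditioning and the ratios of the learning rates affect (L) only through the logarithm and the one-round loads. In particular, (L) allows $\delta$ to be large.

**Theorem 5.4 (Moments of the Propagator).** *Assume (L). For every $q>0$ with $q\delta\le2\delta_*/(1+\epsilon)$ and all $s\le t$,*
$$\big(\mathbb E\|\Phi_{s,t}\|^q\big)^{1/q}\le2e^{-\beta(t-s)},\qquad\beta=\frac{\epsilon\lambda}{24000\,(1+N\nu)^2}.$$

The proof does not need different windows to be nearly independent. It applies one Gaussian inequality to the whole trajectory, and the dependence between windows enters only through $\delta$.

## 6 Steady-State Impact

We first explain why the contraction hypothesis has to be replaced.

**Proposition 6.1 (Failure of the Contraction Hypothesis).** *If $p_n\ge2$ for some $n\ne m$, then MMG's matrix $\mathcal K_m(t)$ has eigenvalue one for every $t$ and all learning rates. Hence $\|\mathcal K_m(t)\|\ge1$ in every operator norm.*

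This covers the choice $p_n=2$ used in MMG's experiments. A single filter state excites only one direction, so forgetting has to come from the movement of the filter states over many rounds. Theorems 6.2 and 6.3 account for this movement and are our main results.

**Theorem 6.2 (Convergence of Client and Server Uncertainty).** *Assume (L) and $\delta\le(1-\epsilon)\delta_*$.*

*(i) The recursion (2) has a unique stationary solution,*
$$z^t_\infty=\sum_{s<t}\Phi_{s+1,t}X_s^\top b_s .$$
*Its covariance $\Sigma^\infty$ is finite and depends only on the law of the data and on the fixed coefficients of (1).*

*(ii) For every prior,*
$$\operatorname{tr}\mathcal E^t\le4e^{-2\beta t}\operatorname{tr}\Sigma^0,\qquad\|\Sigma^t-\Sigma^\infty\|=O(e^{-\beta t}).$$

*(iii) The joint covariance of $(\theta_m^t,\hat A^t,y_m^t,\hat h^t_{m,a})$ converges at rate $O(e^{-\beta t})$ to a limit that does not depend on the prior.*

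*(iv) If the system and the filters start from an arbitrary Gaussian state, independent of later noise, then $\Sigma^t\to\Sigma^\infty$ still holds.*

Part (iii) covers the four cross-covariances $\Omega,\Lambda,\Gamma,\Psi$ tracked by MMG. The limit is free of the prior mean as well as the prior covariance.

**Theorem 6.3 (Divergence of Client and Server Uncertainty).** *There is $c(\epsilon)>0$, depending only on $\epsilon$, for which the following holds.*

*(i) Suppose that either*
$$\delta_0\ge(1+\epsilon)\delta_*\ \text{ and }\ \nu\le c(\epsilon),\qquad\text{or}\qquad\delta_0>e/2 .$$
*Then for every prior, including a deterministic one, $\operatorname{tr}\operatorname{Cov}(\theta_m^t)$ and each $\operatorname{tr}\operatorname{Cov}(\hat A^t_{mn})$ grow exponentially. If $\Sigma^0\succ0$, so does the trace of each diagonal block of $\mathcal E^t$.*

*(ii) There is $C(d_z)<\infty$, depending only on $d_z$, such that $\operatorname{tr}\mathcal E^t$ grows exponentially whenever $\delta\ge C(d_z)$ and $\Sigma^0\succ0$.*

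Part (ii) shows that a bound on the load is necessary at every frequency.

The constant $\delta_*$ has a simple interpretation. Holding $\|X_t\|$ near a level $a$ for $T$ rounds has probability about $e^{-Ta^2/(2\delta_0)}$, and it multiplies a squared error by about $(a^2-1)^{2T}$. By (3), the gain exceeds the cost for some $a$ exactly when $\delta_0>\delta_*$.

The two theorems meet when the system has a slow mode. Consider a family of models with $C,Q,R$ fixed, in which $A$ and the gains $K_n$ converge. Suppose the limit of $A$ has a simple eigenvalue $1$ and all its other eigenvalues in the open unit disc. Suppose also that the limiting filters are stable and that (B2) holds in the limit. Let $\rho<1$ be the eigenvalue of $A$ that tends to one. Take learning rates $\alpha(\bar\eta_1,\bar\eta_2,\bar\gamma)$ with fixed ratios, and let a bar denote the value of a quantity at $\alpha=1$.

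**Corollary 6.4 (Critical Learning Rate).** *Let $\alpha_c=\delta_*/\bar\delta_0$. Then $\alpha_c\asymp(1-\rho)^2$. For every $\epsilon\in(0,1)$ and all models far enough along the family:*

- *if $\alpha\le(1-\epsilon)\alpha_c$, all covariances converge geometrically and forget the prior;*
- *if $\alpha\ge(1+\epsilon)\alpha_c$, the variance of every block grows exponentially, for every prior.*

*The mean gain $I-\mathcal H$ remains a contraction for all $\alpha\le c(1-\rho)$, with $c>0$ independent of $\rho$.*

A stability check based on the mean gain therefore overstates the admissible learning rate by an unbounded factor.

## 7 Downstream Utility

MMG select edges by comparing each estimate with its steady-state standard deviation. Theorems 6.2 and 6.3 indicate when that standard deviation exists. The same proofs treat other moments. Write $\hat A^\infty_{mn}$ for the server estimate under the stationary solution.

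**Corollary 7.1 (Moments of an Edge Estimate).** *Assume (L) and $\nu\le c(\epsilon)$. Whatever the value of $\delta$, the stationary solution exists, and $z^t-z^t_\infty\to0$ almost surely. For each $n\ne m$,*
$$\mathbb E\|\hat A_{mn}^\infty\|^q<\infty\ \text{ if }\ 0<q\le(1-\epsilon)\frac{2\delta_*}{\delta},\qquad
\mathbb E\|\hat A_{mn}^\infty\|^q=\infty\ \text{ if }\ q\ge(1+\epsilon)\frac{2\delta_*}{\delta_0}.$$

The steady-state estimate is therefore not Gaussian, however small the learning rates are. Above the threshold, almost every run forgets its initialization while the variance across runs diverges.

Far below the threshold, the covariance has the familiar Lyapunov form. We record it for use in tests. The proof combines Theorem 5.4 with the perturbation expansion of Aguech, Moulines and Priouret (2000).

**Proposition 7.2 (Closed Form for Small Learning Rates).** *Fix the model and take learning rates $\alpha(\bar\eta_1,\bar\eta_2,\bar\gamma)$. Let $z^*=\mathcal H^{-1}\mathbb E[X_0^\top b_0]$ and $\zeta_t=\bar X_t^\top(\bar b_t-\bar X_tz^*)$. Let $V$ solve*
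$$\bar{\mathcal H}V+V\bar{\mathcal H}=\sum_{k\in\mathbb Z}\mathbb E[\zeta_k\zeta_0^\top].$$
*Then $\Sigma^\infty=\alpha V+O(\alpha^{3/2})$ as $\alpha\to0$.*

## 8 Limitations

The threshold is exact only when single updates are small and $\delta/\delta_0$ is close to one, as in Corollary 6.4. If the spectrum peaks at a nonzero frequency, the converse in terms of $\delta$ loses a dimension-dependent constant. We do not know whether the logarithm in (L) can be removed. The numerical constants in (L) and in $\beta$ are conservative, and we report no experiments.

The analysis covers centered linear Gaussian systems, constant learning rates and one pass through the data. It concerns fluctuations of the estimate. It does not show that the center of those fluctuations equals the true block $A_{mn}$.

---

# Technical Appendix

## A Results Used in the Proofs

In this list, $g$ is a standard Gaussian vector of finite dimension.

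**(F1)** (Talagrand, 1996; Bobkov and Götze, 1999.) Let $F,\Psi$ be measurable, with $\Psi$ bounded below and integrable. If $F(x+h)\le\Psi(x)+|h|^2/2$ for all $x,h$, then $\mathbb Ee^{F(g)}\le e^{\mathbb E\Psi(g)}$.

**(F2)** (Gaussian concentration and Poincaré inequalities.) If $F$ is $\sigma$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+s)\le e^{-s^2/(2\sigma^2)}$ and $\operatorname{Var}(F(g)^2)\le4\sigma^2\,\mathbb EF(g)^2$.

**(F3)** (Laurent and Massart, 2000, Lemma 1.) For weights $a_i\ge0$,
$$\mathbb P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|\ge2|a|\sqrt s+2s\max_ia_i\Big)\le2e^{-s}.$$

**(F4)** (Two-constants theorem; Ransford, 1995, Section 4.3.) Let $J\subset(\sqrt2,\infty)$ be a compact interval of positive length. There is $\varpi\in(0,1)$, depending only on $J$, such that every $\varphi$ holomorphic on $\{|a|>1\}\cup\{\infty\}$ satisfies
$$|\varphi(\infty)|\le\Big(\max_J|\varphi|\Big)^{\varpi}\Big(\max_{|a|=\sqrt2}|\varphi|\Big)^{1-\varpi}.$$
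Here $\varpi$ is the harmonic measure of $J$, seen from $\infty$, in the complement of $J\cup\{|a|\le\sqrt2\}$.

**(F5)** (Markov's polynomial inequality.) A real polynomial $P$ of degree $k$ satisfies $\max_J|P'|\le2k^2\max_J|P|/|J|$. Hence $|P|\ge\frac12\max_J|P|$ on a subinterval of $J$ of length $|J|/(4k^2)$.

**(F6)** (Carbery and Wright, 2001.) A nonzero polynomial $P$ of degree at most $k$ satisfies $\mathbb P(|P(g)|\le s\|P(g)\|_2)\le Cks^{1/k}$, with $C$ absolute. Integrating gives $\mathbb E\log|P(g)|\ge\log\|P(g)\|_2-C_k$.

## B Proofs

### B.1 Proposition 5.1

For any vector $e$ we have $X(\xi)^\top e=(G_y^\top e\,y^\top,\ G_x^\top e\,x^\top)$. Also
$$X_tz^t-b_t=\Big(\sqrt{2\eta_1}\,\big(C_{mm}A_{mm}\theta_m^ty_m^t-r^{t+1}\big),\ \sqrt{2\eta_2}\,\big(A_{mm}\theta_m^ty_m^t-\hat A^tx^t\big)\Big).$$
Substituting both into $z^{t+1}=z^t-X_t^\top(X_tz^t-b_t)$ gives (1).

By (2), $z^t-\Phi_{0,t}z^0$ is a function of the data. The decomposition of $\Sigma^t$ is then the law of total covariance, using (B3).

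The process $\xi$ is obtained from the full measurement process $y$ by a block-diagonal filter $\mathcal T(\mathsf z)$. Its blocks are $I$ for client $m$ and $\big(I-\mathsf z(I-K_nC_{nn})A_{nn}\big)^{-1}K_n$ for $n\ne m$. On the unit circle, $\mathcal T$ is continuous and has full row rank. The spectral density of $y$ is continuous and at least $R$. Hence $S$ is continuous and $S\succeq\mathcal TR\mathcal T^*\succ0$.

Therefore $\operatorname{Cov}(\xi^0)\succeq cI$ for some $c>0$, and
$$\mathbb E|X_0(\theta,\Theta)|^2\ge c\,\big(\|G_y\theta\|_F^2+\|G_x\Theta\|_F^2\big).\tag{4}$$
Both $G_y$ and $G_x$ are injective, so $\mathcal H\succ0$. ∎

### B.2 Lemma 5.2

We have
$$X(\xi)X(\xi)^\top=|y|^2G_yG_y^\top+|x|^2G_xG_x^\top .\tag{5}$$
Put $\tilde\xi=(\sqrt{2\eta}\,y,\sqrt{2\gamma}\,x)$. Then (5) gives $\frac12|\tilde\xi|^2\le\|X(\xi)\|^2\le|\tilde\xi|^2$, which proves the bounds on $\nu$.

For unit vectors $u$ and $v=(\theta,\Theta)$,
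$$u^\top X(\xi)v=\phi^\top y+\chi^\top x,\qquad\phi=\theta^\top G_y^\top u,\quad\chi=\Theta^\top G_x^\top u,\qquad\frac{|\phi|^2}{2\eta}+\frac{|\chi|^2}{2\gamma}\le1.\tag{6}$$
The covariance operator of a stationary sequence on $\ell^2$ has norm equal to the maximal norm of its spectral density. The triangle inequality in $L^2$ and Cauchy–Schwarz therefore give $\delta\le2\delta'$.

Every pair $(\phi,0)$ with $|\phi|^2=2\eta$ occurs in (6), and so does every pair $(0,\chi)$ with $|\chi|^2=2\gamma$. So $\delta$ is at least twice each summand of $\delta'$, and $\delta\ge\delta'$. The bound on $\sigma^2$ is immediate from the definitions.

Finally, put $k=(\phi,\chi)$. Then $\max_f(k^\top f)^2/(f^\top S(0)^{-1}f)=k^\top S(0)k$, which is the long-run variance of $u^\top X_tv$. Maximizing over $u,v$ gives the formula for $\delta_0$. Taking $c_t=T^{-1/2}$ for $1\le t\le T$ shows $\delta_0\le\delta$. ∎

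### B.3 Lemma 5.3

**One round.** Let $r=\|X_t\|$ and $s=\|U_t\|$. We claim that
$$\log\|I-Y_t^\top Y_t\|\le\log\max\big(1,(r+s)^2-1\big)\le\psi(r)+W(1+\epsilon/2)s^2.\tag{7}$$
The first inequality holds because $Y_t^\top Y_t$ has spectrum in $[0,(r+s)^2]$. For the second, there are three cases.

- If $r\le\epsilon/5$ and $s\le1$, then $(r+s)^2\le2$, so the middle term is zero.
- If $r\le\epsilon/5$ and $s>1$, then $(r+s)^2\le(1+\epsilon/5)^2s^2\le(1+\epsilon/2)s^2$, and (3) applies.
- If $r>\epsilon/5$, use (3) with $(r+s)^2\le(1+\epsilon/2)s^2+(1+2/\epsilon)r^2$ and $W(1+2/\epsilon)\le1/\epsilon$.

Summing (7) proves the bound without the indicator, with $\frac{W\epsilon}2\sum\|U_t\|^2$ to spare. This spare term covers the indicator when $\sum\|U_t\|^2\ge\vartheta$.

**A regular window with $\sum\|U_t\|^2<\vartheta$.** We use a standard excitation argument (compare Guo, 1994). Since $\lambda\le\nu$, we have $\vartheta\le\min(1/4,N\lambda/32)$. By the triangle inequality, for every unit vector $v$,
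$$\|Y_t\|\le1,\qquad\sum_t\|Y_t\|^2\le10N\nu,\qquad\sum_t|Y_tv|^2\ge N\lambda/4 .$$

Index the window by $0,\dots,N-1$. Put $v_0=v$, $e_t=Y_tv_t$ and $v_{t+1}=v_t-Y_t^\top e_t$. Since $\|Y_t\|\le1$,
$$|v_{t+1}|^2=|v_t|^2-2|e_t|^2+|Y_t^\top e_t|^2\le|v_t|^2-|e_t|^2 .$$
Also $Y_tv=e_t+Y_t\sum_{s<t}Y_s^\top e_s$. Cauchy–Schwarz then gives
$$\Big(\sum_t|Y_tv|^2\Big)^{1/2}\le(1+10N\nu)\Big(\sum_t|e_t|^2\Big)^{1/2}.$$
Hence $\sum|e_t|^2\ge N\lambda/\big(400(1+N\nu)^2\big)=2\vartheta$, and $|v_N|^2\le1-2\vartheta$. The logarithm of the norm of the product is thus at most $-\vartheta\le-W\epsilon\vartheta/2$. ∎

### B.4 Theorem 5.4

By stationarity it suffices to bound $\Phi_{0,T}$.

**Step 1: reduction to one window.** Write $(X_0,\dots,X_{T-1})$ as a linear function $(X_t[g])_t$ of a standard Gaussian vector $g$. The linear functional $h\mapsto\sum_tc_tu_t^\top X_t[h]v_t$ has norm equal to its standard deviation at $g$, which is at most $\sqrt\delta$. Taking the supremum over $c_t,u_t,v_t$ gives
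$$\sum_t\|X_t[h]\|^2\le\delta|h|^2\qquad\text{for all }h .$$

Split the rounds into $\lfloor T/N\rfloor$ windows and a remainder. Define $F=q\log\|\Phi_{0,T}\|$ and
$$\Psi=q\sum_t\psi(\|X_t\|)-\frac{qW\epsilon\vartheta}2\,\#\{\text{regular windows}\}.$$
Apply Lemma 5.3 with $U_t=X_t[h]$. Because $q\delta(1+\epsilon)\le1/(2W)$,
$$F(g+h)\le\Psi(g)+qW(1+\epsilon)\delta|h|^2\le\Psi(g)+|h|^2/2 .$$
By (F1),
$$\frac1q\log\mathbb E\|\Phi_{0,T}\|^q\le T\,\mathbb E\psi(\|X_0\|)-\Big\lfloor\frac TN\Big\rfloor\frac{W\epsilon\vartheta}2\,\mathbb P(\text{a window is regular}).\tag{8}$$

**Step 2: large rounds.** The norm $\|X_0\|$ is a $\sigma$-Lipschitz function of $g$, with mean at most $\sqrt\nu\le\epsilon/40$. By (F2) and (L),
$$p_\epsilon:=\mathbb P(\|X_0\|>\epsilon/5)\le e^{-\epsilon^2/(200\sigma^2)}\le(\epsilon/\kappa)^8,\qquad\mathbb E\|X_0\|^4\le5\nu^2 .$$
Use Cauchy–Schwarz together with $\nu/\kappa=\lambda/N$, $\ \kappa\ge N\ge500$ and $1+N\nu\le N$. This gives
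$$\mathbb E\psi(\|X_0\|)\le\frac{3\nu}{\epsilon}\Big(\frac\epsilon\kappa\Big)^4\le\frac{3\epsilon\lambda}{500^2N^2}\le\frac{W\epsilon\lambda}{6400(1+N\nu)^2}=\frac{W\epsilon\vartheta}{8N}.$$

**Step 3: regular windows.** The first regularity condition fails with probability at most $Np_\epsilon\le1/4$. The second fails with probability at most $1/8$, by Markov's inequality.

For the third, let $\check\xi^t=\operatorname{Cov}(\xi^0)^{-1/2}\xi^t$. For a unit vector $v$, the sum $\sum_{t=0}^{N-1}(v^\top\check\xi^t)^2$ is a weighted chi-square variable. Its weights sum to $N$ and are at most $\tau$. Apply (F3) with $s=5d_\xi$, so that $\tau s/N\le1/100$. The sum is within $N/4$ of $N$, except with probability $2e^{-5d_\xi}$.

A $1/4$-net of the unit sphere can be chosen with at most $9^{d_\xi}$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. Hence
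$$\sum_{t=0}^{N-1}\xi^t\xi^{t\top}\succeq\tfrac N2\operatorname{Cov}(\xi^0),$$
except with probability $2(9e^{-5})^{d_\xi}\le1/8$. For each $z$, the map $\xi\mapsto|X(\xi)z|^2$ is a positive semidefinite quadratic form. So this event implies $\sum_tX_t^\top X_t\succeq\frac N2\mathcal H$.

A window is therefore regular with probability at least $1/2$.

**Step 4: conclusion.** The right side of (8) is at most
$$\frac{TW\epsilon\vartheta}{8N}-\Big(\frac TN-1\Big)\frac{W\epsilon\vartheta}4=-\frac{TW\epsilon\vartheta}{8N}+\frac{W\epsilon\vartheta}4\le-\beta T+\log2 .\qquad∎$$

### B.5 Proposition 6.1

We use MMG's notation. In their Theorem 5.7, $\Sigma^{t+1}_{A_{mn}}$ equals $D_n^t\Sigma^t_{A_{mn}}D_n^{t\top}$ plus further terms. Each further term begins with $B^t_{mn}$ or $F^t_{mnr}$, or ends with the transpose of one of them. Here
$$D_n^t=(I-2\gamma\hat h^t_{n,c}\hat h^{t\top}_{n,c})\otimes I,\qquad B^t_{mn}=\hat h^t_{n,c}\otimes A_{mm},\qquad F^t_{mnr}=(\hat h^t_{n,c}\hat h^{t\top}_{r,c})\otimes I .$$

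Since $p_n\ge2$, there is a nonzero $a\perp\hat h^t_{n,c}$. Let $l=a\otimes e$ for any nonzero $e\in\mathbb R^{p_m}$. Then $l^\top D_n^t=l^\top$, while $l^\top B^t_{mn}=0$ and $l^\top F^t_{mnr}=0$.

So $l^\top\Sigma^{t+1}_{A_{mn}}l=l^\top\Sigma^t_{A_{mn}}l$ for every value of the stacked vector. This nonzero linear functional is a left eigenvector of $\mathcal K_m(t)$ with eigenvalue one. ∎

### B.6 Theorem 6.2

Theorem 5.4 applies with $q=2/(1-\epsilon^2)>2$. The vector $X_s^\top b_s$ has moments of all orders. By Hölder's inequality, for every $r<q$,
$$\|\Phi_{s+1,t}X_s^\top b_s\|_r\le C_re^{-\beta(t-s)}.\tag{9}$$

**(i)** We follow the usual construction (Brandt, 1986). By (9), the series converges almost surely and in $L^r$. It is stationary and solves (2). Any other stationary solution $\tilde z$ satisfies $\tilde z^t-z^t_\infty=\Phi_{s,t}(\tilde z^s-z^s_\infty)$. As $s\to-\infty$, the first factor tends to zero in probability and the second is tight. So $\tilde z^t=z_\infty^t$ almost surely.

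**(ii)** We have $\operatorname{tr}\mathcal E^t\le\mathbb E\|\Phi_{0,t}\|^2\operatorname{tr}\Sigma^0\le4e^{-2\beta t}\operatorname{tr}\Sigma^0$. Next,
$$z^t-z^t_\infty=\Phi_{0,t}z^0-\sum_{s<0}\Phi_{s+1,t}X_s^\top b_s .$$
For the first term, condition on $z^0$ and use (B3). For the second, use (9) with some $r>2$. Hölder's inequality gives
$$\big\|(1+|y_m^t|)\,|z^t-z^t_\infty|\big\|_2=O(e^{-\beta t}).\tag{10}$$
The bound on $\Sigma^t-\Sigma^\infty$ follows by Cauchy–Schwarz.

**(iii)** Recall that $\hat h^t_{m,a}=\hat h^t_{m,c}+\theta_m^ty_m^t$. By (10), the whole vector is within $O(e^{-\beta t})$ of its stationary version in $L^2$. The stationary version is square integrable because $z^t_\infty\in L^r$ for some $r>2$.

**(iv)** The state $(h^t,(\hat h^t_{n,c})_n)$ is a stable Gaussian autoregression. Its noise is nondegenerate by (B2). Its mean and covariance converge to their stationary values, and the stationary covariance is positive definite. So its density $\ell_t$ with respect to the stationary law tends to $1$ in $L^k$ of that law, for every finite $k$. By the Markov property, $\ell_t$ is also the likelihood ratio for all data after time $t$.

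Hölder's inequality now transfers Theorem 5.4 and (9) to the nonstationary data, with a smaller exponent still above $2$ and a larger constant. The finitely many initial factors have all moments. Hence
$$z^t-\sum_{t/2<s<t}\Phi_{s+1,t}X_s^\top b_s\to0\quad\text{in }L^2 .$$
Under the stationary law, the sum is bounded in $L^r$ for some $r>2$, and its first two moments tend to those of $z^0_\infty$. Since $\ell_{\lfloor t/2\rfloor}\to1$ in every $L^k$, the same limits hold under the nonstationary law. ∎

### B.7 Theorem 6.3

We prove a statement for general moments, which Corollary 7.1 also needs. Let $z^0$ be either a prior as in (B3) or any finite function of $(\xi^t)_{t\le0}$.

**Claim.** *Suppose that $q\delta_0\ge2(1+\epsilon)\delta_*$ and $\nu\le c(\epsilon)$, or that $q=2$ and $\delta_0>e/2$. Then every block contains a coordinate vector $l$ for which $\inf_c\mathbb E|l^\top z^t-c|^q$ grows exponentially.*

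**Step 1: choice of a direction.** Choose $f=(f_y,f_x)$, with $f_x=(f_n)_{n\ne m}$, such that $f_y$ and all $f_n$ are nonzero and $U=X(f)$ has norm one. We can make
$$\delta_1:=1/\big(f^\top S(0)^{-1}f\big)$$
as close to $\delta_0$ as we wish. In the first case of the Claim we require $q\delta_1>(1+\epsilon/2)/(2W)$. In the second we require $\delta_1>e/2$.

Let $\Pi$ be the projector onto the eigenspace of $U^\top U$ for the eigenvalue one. By (5), every nonzero $v$ in its range has the form
$$v=(G_y^\top u\,f_y^\top,\ G_x^\top u\,f_x^\top),\qquad\text{where}\quad u=|f_y|^2G_yG_y^\top u+|f_x|^2G_xG_x^\top u\ne0 .$$
The matrix $G_x^\top G_y=-2\sqrt{\eta_2\gamma}\,A_{mm}$ is invertible. Multiply the equation for $u$ by $G_x^\top$ or by $G_y^\top$. This shows that if one of $G_x^\top u$ and $G_y^\top u$ vanishes, then so does the other, forcing $u=0$. So every such $v$ is nonzero in every block.

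Fix one such pair $u,v$. A small rotation of $f_y$ leaves $UU^\top$ unchanged, and $C_{mm}A_{mm}$ is injective. We may therefore assume $f_y^\top C_{mm}A_{mm}G_y^\top u\ne0$. Define the Gaussian vector
$$j=X_0^\top(\sqrt{2\eta_1}f_y,\,0)=\big(2\eta_1(C_{mm}A_{mm})^\top f_y\,y_m^{0\top},\ 0\big).$$
Then $v^\top j$ is a nonzero multiple of $f_y^\top y_m^0$, so $\Pi j\ne0$ almost surely. Hence each block contains a coordinate vector $l$ for which $l^\top\Pi j$ is a nondegenerate Gaussian variable. Fix such an $l$.

**Step 2: reduction to a polynomial in one variable.** Let $\mathcal C$ be the covariance operator of $\xi$ on $\ell^2(\mathbb Z;\mathbb R^{d_\xi})$. By Proposition 5.1 it is bounded and has a bounded inverse. Let $\mathbf f^t=f\,\mathbf 1\{1\le t\le T\}$ and $I_T=\langle\mathbf f,\mathcal C^{-1}\mathbf f\rangle$. Fejér's theorem gives $I_T/T\to1/\delta_1$.

Put $g=\langle\mathcal C^{-1}\mathbf f,\xi\rangle/I_T$, where the series converges in $L^2$. Then $g\sim\mathcal N(0,1/I_T)$ and $\operatorname{Cov}(\xi^t,g)=\mathbf f^t/I_T$. So $\xi_\perp=\xi-g\mathbf f$ is independent of $g$, and it agrees with $\xi$ at times $t\le0$. Thus $g$ is independent of $\mathcal F=\sigma(\xi_\perp,z^0)$.

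Let $Z(a)$ be the value of $z^{T+1}$ when (2) is run on the data $\xi_\perp+a\mathbf f$. The true iterate is $Z(g)$. In this run:

- the regressor is $X_0^\perp=X_0$ at time $0$, and $X_t^\perp+aU$ for $1\le t\le T$;
- the target is $b_t^\perp+ab_t'$, where the $b'_t$ are deterministic and bounded uniformly in $t$ and $T$ by filter stability;
- $b_0'=(\sqrt{2\eta_1}f_y,0)$.

So $z^1$ is affine in $a$ with slope $j$. By induction, $Z$ is a polynomial of degree $2T+1$ with leading coefficient $(-U^\top U)^Tj$.

Put $P(a)=\frac12l^\top\big(Z(a)-Z(-a)\big)$. Its coefficients are $\mathcal F$-measurable. Its coefficient $\Lambda_T$ of $a^{2T+1}$ satisfies $|\Lambda_T|\to|l^\top\Pi j|>0$ almost surely. For every constant $c$ we have $|P(g)|\le\max_\pm|l^\top Z(\pm g)-c|$. By the symmetry of $g$,
$$\mathbb E|P(g)|^q\le2\,\mathbb E|l^\top z^{T+1}-c|^q .$$
It remains to show that the left side grows exponentially.

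**Step 3: the case $\delta_0>e/2$.** Project $P$ onto the Hermite polynomial of degree $2T+1$. By Stirling's formula,
$$\mathbb E[P(g)^2\mid\mathcal F]\ge\Lambda_T^2\,\frac{(2T+1)!}{I_T^{2T+1}}=\Lambda_T^2\Big(\frac{2\delta_1}e+o(1)\Big)^{2T}.$$
Fatou's lemma gives $\liminf\mathbb E\Lambda_T^2>0$, which settles this case.

**Step 4: the sharp case.** Let $a\in\mathbb C$ with $|a|=\sqrt2$, so that $|1-a^2|\ge1$. The function $s\mapsto|1-a^2s|$ is convex on $[0,1]$, so $\|I-a^2U^\top U\|\le|1-a^2|$. Therefore, with transposes taken without conjugation,
$$\big\|I-(X_t^\perp+aU)^\top(X_t^\perp+aU)\big\|\le|1-a^2|+2\sqrt2\,\|X_t^\perp\|+\|X_t^\perp\|^2\le|1-a^2|\,e^{3\|X_t^\perp\|}.$$
Each of these upper bounds is at least one. Unrolling (2) gives
$$|P(a)|\le B_T\,|1-a^2|^T\exp\Big(3\sum_{t=1}^T\|X_t^\perp\|\Big),$$
where
$$B_T=\|I-X_0^\top X_0\|\,|z^0|+\sum_{t=0}^T\big(\|X_t^\perp\|+\sqrt2\big)\big(|b_t^\perp|+\sqrt2\,|b_t'|\big).$$

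The quantities $X_t^\perp$ and $b_t^\perp$ are conditional expectations of $X_t$ and $b_t$ given $\xi_\perp$. So $\mathbb E\|X_t^\perp\|^2\le\nu$ and $\mathbb E|b_t^\perp|^2\le\mathbb E|b_0|^2$. By Markov's inequality, for large $T$ the $\mathcal F$-measurable event
$$\sum_{t=1}^T\|X_t^\perp\|\le4T\sqrt\nu,\qquad B_T\le T^2,\qquad|\Lambda_T|\ge1/T$$
has probability at least $1/2$. We work on this event.

Apply (F4) with
$$\varphi(a)=\frac{P(a)}{a(1-a^2)^T},\qquad J=\big[a_*,\ a_*\sqrt{1+\epsilon/4}\,\big].$$
The constant $\varpi$ depends only on $\epsilon$. We have $|\varphi(\infty)|=|\Lambda_T|\ge1/T$, and $|\varphi|\le T^2e^{12T\sqrt\nu}$ on the circle. Hence
$$\log\max_J|\varphi|\ge-\big(12T\sqrt\nu+3\log T\big)/\varpi .$$
On $J$, the equality case of (3) gives $|a(1-a^2)^T|\ge e^{Wa_*^2T}$. Therefore
$$\max_J|P|\ge\exp\Big(T\big(Wa_*^2-12\sqrt\nu/\varpi\big)-O(\log T)\Big).$$

By (F5), $|P|$ is at least half this maximum on an $\mathcal F$-measurable subset of $J$ of length at least $|J|/(4(2T+1)^2)$. For large $T$, the density of $g$ on $J$ is at least $\exp\big(-I_T(1+\epsilon/4)a_*^2/2\big)$. Combining these bounds,
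$$
\begin{aligned}
\liminf_{T\to\infty}\frac{\log\mathbb E|P(g)|^q}{qT}
&\ge Wa_*^2-\frac{(1+\epsilon/4)a_*^2}{2q\delta_1}-\frac{12\sqrt\nu}\varpi\\
&\ge Wa_*^2\,\frac{\epsilon/4}{1+\epsilon/2}-\frac{12\sqrt\nu}\varpi\ \ge\ \frac\epsilon5-\frac{12\sqrt\nu}\varpi .
\end{aligned}
$$
The last step uses $Wa_*^2=1+W>6/5$. With $c(\epsilon)=(\epsilon\varpi/120)^2$, the right side is at least $\epsilon/10$. This proves the Claim. Its case $q=2$ is the first assertion of (i).

**Step 5: the prior term.** Choose a unit vector $v$ in the range of $\Pi$ with $l^\top v\ne0$. On the data $\xi_\perp+a\mathbf f$, the quantity $\tilde P(a)=l^\top\Phi_{1,T+1}v$ is a polynomial of degree $2T$ with leading coefficient $\pm l^\top v$.

Steps 3 and 4 apply to $\tilde P$, with degree $2T$, with $B_T=1$, and with $\varphi=\tilde P/(1-a^2)^T$. By stationarity,
$$l^\top\mathcal E^Tl\ge\lambda_{\min}(\Sigma^0)\,\mathbb E\tilde P(g)^2 .$$
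This completes (i).

**Step 6: proof of (ii).** Work in the coordinates $\tilde\xi$ of Appendix B.2, with spectral density $\tilde S$ and covariance operator $\tilde{\mathcal C}$. By (6), $s_{\max}:=\max_\omega\|\tilde S(\omega)\|\ge\delta$. Choose $\omega$ and a complex unit vector $v$ with $\tilde S(\omega)v=s_{\max}v$.

Let $g_1,g_2$ be standard Gaussian variables, independent of each other and of the data. For $L>0$, put
$$\mathbf f^t=L\operatorname{Re}\big((g_1+ig_2)e^{i\omega t}v\big)\,\mathbf 1\{0\le t<T\}.$$
Then $\mathbb E|\mathbf f^t|^2=L^2$ for $0\le t<T$. By Fejér's theorem,
$$\mathbb E\langle\mathbf f,\tilde{\mathcal C}^{-1}\mathbf f\rangle=L^2T\big(1/s_{\max}+o(1)\big).$$

Let $Y_t$ be the regressor built from $\tilde\xi^t+\mathbf f^t$. The determinant $\det(I-Y_t^\top Y_t)$ is a polynomial of degree at most $2d_z$ in at most $d_z+2$ standard Gaussian variables. Its homogeneous quadratic part is $-\|Y_t\|_F^2$, whose mean is at most $-L^2/2$.

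The mean of the quadratic part is a linear functional on a finite-dimensional space of polynomials. So the determinant has $L^2$ norm at least $c'L^2$, where $c'>0$ depends only on $d_z$. By (F6), we can choose $L=L(d_z)$ such that $\mathbb E\log|\det(I-Y_t^\top Y_t)|\ge1$.

For a fixed finitely supported $\mathbf f$ and any $F\ge0$, the Cameron–Martin formula and Jensen's inequality give
$$\log\mathbb EF(\tilde\xi)\ge\mathbb E\log F(\tilde\xi+\mathbf f)-\tfrac12\langle\mathbf f,\tilde{\mathcal C}^{-1}\mathbf f\rangle .$$
Take $F=|\det\Phi_{0,T}|^{2/d_z}\le\|\Phi_{0,T}\|^2$ and average over $g_1,g_2$. This gives
$$\liminf_{T\to\infty}\frac1T\log\mathbb E\|\Phi_{0,T}\|^2\ge\frac2{d_z}-\frac{L^2}{2\delta}.$$
The right side is positive when $\delta\ge C(d_z):=d_zL^2$. Finally, $\operatorname{tr}\mathcal E^T\ge\lambda_{\min}(\Sigma^0)\,\mathbb E\|\Phi_{0,T}\|^2$. ∎

### B.8 Corollary 6.4

All constants below are uniform along the family. Choose convergent right and left eigenvectors $\mathbf r,\mathbf l$ of $A$ for $\rho$, with $\mathbf l^\top\mathbf r=1$. Then $s^t=\mathbf l^\top h^t$ is an AR(1) process with coefficient $\rho$ and innovation variance $\varsigma^2=\mathbf l^\top Q\mathbf l\asymp1$. The process $h^t-\mathbf rs^t$ has uniformly bounded spectral density, because the other eigenvalues stay away from the unit circle.

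Write the filter of Appendix B.1 as $\mathcal T(\mathsf z)=\mathcal T(1)+(1-\mathsf z)\mathcal T_1(\mathsf z)$. On the unit circle, $\mathcal T_1$ is uniformly bounded and $|1-\mathsf z|\le2|1-\rho\mathsf z|$. Hence
$$\xi^t=fs^t+\xi'^{\,t},\qquad f=\mathcal T(1)C\mathbf r,$$
where $\xi'$ has uniformly bounded spectral density. By (B2), $\mathcal T(1)C$ is injective in the limit, so $f$ has a nonzero limit.

For the process $fs^t$ alone, the peak load and the long-run variance in Lemma 5.2 both equal $\varsigma^2\|\bar X(f)\|^2/(1-\rho)^2$. The triangle inequality in $L^2$ therefore gives
$$\sqrt{\bar\delta}=\frac{\varsigma\|\bar X(f)\|}{1-\rho}+O(1),\qquad\sqrt{\bar\delta_0}=\frac{\varsigma\|\bar X(f)\|}{1-\rho}+O(1).$$
So $\bar\delta/\bar\delta_0\to1$ and $\alpha_c\asymp(1-\rho)^2$.

We also have $\bar\sigma^2\le\bar\nu=O((1-\rho)^{-1})$. By Appendix B.1, $S\succeq cI$ uniformly. Hence $\tau=O((1-\rho)^{-2})$, and $\bar\lambda$ is bounded below by (4). Thus $\kappa=O((1-\rho)^{-3})$. Uniformly over $\alpha\le2\alpha_c$,
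$$\nu+\sigma^2\log(2\kappa/\epsilon)=O\Big((1-\rho)\log\frac1{1-\rho}\Big)\to0 .$$

Far enough along the family, there are three ranges.

- For $\alpha\le(1-\epsilon)\alpha_c$, Theorem 6.2 applies with $\epsilon/2$ in place of $\epsilon$.
- For $(1+\epsilon)\alpha_c\le\alpha\le2\alpha_c$, the first case of Theorem 6.3(i) applies.
- For $\alpha\ge2\alpha_c$, we have $\delta_0\ge2\delta_*>e/2$, so the second case applies.

Finally, $0\prec\mathcal H\preceq\nu I$. So $\|I-\mathcal H\|<1$ whenever $\alpha<2/\bar\nu$. ∎

### B.9 Corollary 7.1

Theorem 5.4 applies with $q'=2\delta_*/((1+\epsilon)\delta)>0$. So (9) holds for every $0<r<q'$. For $r<1$ we use the subadditivity of $|\cdot|^r$ in place of the triangle inequality. The construction in Appendix B.6(i) then gives a unique stationary solution, which lies in $L^r$ for all $r<q'$. Since $1-\epsilon<1/(1+\epsilon)$, this proves the finiteness statement.

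The series $\sum_t\mathbb E\|\Phi_{0,t}\|^{q'}$ converges, so $\Phi_{0,t}\to0$ almost surely. Hence $z^t-z^t_\infty=\Phi_{0,t}(z^0-z^0_\infty)\to0$ almost surely.

The vector $z^0_\infty$ is a function of $(\xi^t)_{t\le0}$. For $q\ge2(1+\epsilon)\delta_*/\delta_0$, the Claim in Appendix B.7 therefore gives $\mathbb E|l^\top z^t_\infty|^q\to\infty$ for a coordinate $l$ of the block $\hat A_{mn}$. By stationarity this moment does not depend on $t$, so it is infinite. ∎

### B.10 Proposition 7.2

For small $\alpha$, Theorem 5.4 holds with $\epsilon=1/2$, $q=4$ and $\beta\asymp\alpha$. Put $\mathcal R=I-\alpha\bar{\mathcal H}$ and $\Delta_t=\bar X_t^\top\bar X_t-\bar{\mathcal H}$. Define
$$J_t=\alpha\sum_{s<t}\mathcal R^{t-1-s}\zeta_s,\qquad J'_t=-\alpha\sum_{s<t}\mathcal R^{t-1-s}\Delta_sJ_s .$$
Subtracting the recursions for $J_t$ and $J_t'$ from (2) gives
$$z^t_\infty-z^*=J_t+J_t'-\alpha\sum_{s<t}\Phi_{s+1,t}\Delta_sJ'_s .\tag{11}$$

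The entries of $\Delta_t$ and $\zeta_t$ are centered quadratic forms in a Gaussian process whose covariances are $O(\rho_0^{|k|})$ for some $\rho_0<1$. Apply Isserlis' formula to a product of four such entries at times $t_1,\dots,t_4$. Each diagram is a four-cycle or a pair of two-cycles, so it contains a perfect matching. The expectation is therefore at most a constant times the sum of $\rho_0^{|t_a-t_b|+|t_c-t_d|}$ over the three pairings.

In the expansion of $\mathbb E|J_0'|^2$, such a product has weight at most $C\alpha^4\prod_ie^{-\alpha\bar\lambda|t_i|/2}$. Each matched pair of times sums to $O(1/\alpha)$, so $\|J'_0\|_2=O(\alpha)$. Since $J'_0$ lies in the Gaussian chaos of degree at most four, hypercontractivity gives $\|J_0'\|_8=O(\alpha)$. By Hölder's inequality, the last term of (11) is $O(\alpha\cdot\beta^{-1}\cdot\alpha)=O(\alpha)$ in $L^2$.

Let $V_\alpha=\operatorname{Cov}(J_0)$. Stationarity and the geometric decay of the covariances of $\zeta$ give
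$$V_\alpha-\mathcal RV_\alpha\mathcal R=\alpha^2\sum_k\mathbb E[\zeta_k\zeta_0^\top]+O(\alpha^3).$$
Solving in an eigenbasis of $\bar{\mathcal H}$ gives $V_\alpha=\alpha V+O(\alpha^2)$. By (11) and Cauchy–Schwarz, $\Sigma^\infty=V_\alpha+O(\alpha^{3/2})$. ∎
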